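# A short proof of the *a priori* error bounds for parameterized-background data-weak state estimation with noise-free observations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the three *a priori* error bounds of Maday, Patera, Penn, and Yano for the parameterized-background data-weak (PBDW) estimate. The setting is a real or complex Hilbert space with a finite-dimensional linear background space, finitely many noise-free linear observations, and a positive stability constant $\beta_{N,M}$. The proof uses the Pythagorean theorem once and the definition of $\beta_{N,M}$ once, the latter after a classical rescaling that exchanges the lengths of two vectors. It needs no auxiliary lemma. For the state error it yields directly the known optimal constant $1/\beta_{N,M}$ in place of the original $1+1/\beta_{N,M}$.

KEY WORDS: variational data assimilation; state estimation; *a priori* error bounds; inf-sup constant; quasi-optimality

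## 1. INTRODUCTION

A few measurements do not determine the state of a physical system, and neither does an imperfect model. The PBDW formulation of Maday, Patera, Penn, and Yano [1] combines the two. It approximates the true state $u^{\mathrm{true}}$ by the sum of a background, taken from a space $\mathcal Z_N$ supplied by the model, and an update, taken from a space $\mathcal U_M$ supplied by the sensors.

We are concerned with the main theoretical result of that work [1, Proposition 2]. Suppose that the observations are noise free and that the inf-sup constant $\beta_{N,M}$ of the two spaces is positive. Let $\epsilon_{N,M}$ be the distance from $u^{\mathrm{true}}$ to the enlarged space $\widetilde{\mathcal Z}\equiv\mathcal Z_N\oplus(\mathcal U_M\cap\mathcal Z_N^\perp)$. The result bounds the errors in the update, the background, and the state by $\epsilon_{N,M}$ times $1$, $1/\beta_{N,M}$, and $1+1/\beta_{N,M}$, respectively.

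The existing proofs take several perspectives. The original proof [1] takes that of mixed finite elements. It has four stages: a Céa-type argument for the update; a conversion of the resulting infimum into $\epsilon_{N,M}$; an inf-sup argument for the background; and the triangle inequality for the state.

Binev *et al.* [2] take the perspective of optimal recovery. They reduce the constant in the state bound to $1/\beta_{N,M}$ and show that this value is optimal. Their argument works with a second stability constant, defined over $\mathcal U_M^\perp$, which a separate calculation identifies with $1/\beta_{N,M}$. They then reach $\epsilon_{N,M}$ by showing that the update is the orthogonal projection of $u^{\mathrm{true}}$ onto $\mathcal U_M\cap\mathcal Z_N^\perp$. Mula and Somacal [3, Theorem 3.5] have recently simplified this proof, and theirs is the simplest proof of the optimal state bound known to us. They estimate the error through the inf-sup constant of the pair $(\mathcal U_M^\perp,\widetilde{\mathcal Z}^\perp)$, and prove in a further lemma [3, Lemma 3.6] that this constant equals $\beta_{N,M}$.

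A third perspective regards the map from the true state to its estimate as an oblique projection $P$. One then applies Kato's identity $\|I-P\|=\|P\|$ for nontrivial projections [4] and evaluates $\|P\|$. Xu and Zikatanov [5] used this route for Galerkin methods; see [6] for oblique projections in sampling theory and [7, Section 3.1] for PBDW. Carstensen [8] obtains the optimal Petrov–Galerkin constant without a direct appeal to Kato's identity.

Our argument borrows two ideas. The first is the orthogonality of the update to both $\mathcal Z_N$ and $\mathcal U_M^\perp$, which underlies [1] and is made explicit in [2, Remark 2.6 and equation (2.6)]. The second is that two nonzero vectors may exchange their lengths, keeping their directions, without changing the norm of their sum. This symmetry is classical [9], and it is the device behind an elementary proof of Kato's identity; see the survey of Szyld [10] and the related note of Andreev [11].

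Our contribution is to insert this exchange directly into the inf-sup inequality for the PBDW error. This simplifies the analysis in three ways:

(1) We use only the given constant $\beta_{N,M}$, and only through its definition. No stability constant of an enlarged or complementary space and no operator norm appears, so no identity between such quantities has to be proved.

(2) We compare the estimate with an arbitrary competitor from the outset. The best approximation never has to be identified, and no infimum has to be transformed.

(3) We estimate the state first. The update and background bounds then follow by orthogonal projection, without arguments of their own.

The bounds themselves are those of [1, 2]; we claim only the simpler derivation.

Section 2 recalls the formulation and gives the proof. Section 3, on which the proof does not depend, checks on a synthetic example that the constant $1/\beta_{N,M}$ is attained when $0<\beta_{N,M}<1$.

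## 2. FORMULATION

### 2.1. Preliminaries

Let $\mathcal U$ be a real or complex Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and let $u^{\mathrm{true}}\in\mathcal U$. We write $\Pi_{\mathcal Q}$ for the orthogonal projection onto a closed subspace $\mathcal Q$.

We fix two nonzero finite-dimensional subspaces, the background space $\mathcal Z_N$ and the update space $\mathcal U_M$. The latter is spanned by the Riesz representations of the observation functionals, so that noise-free data determine $(u^{\mathrm{true}},v)$ for every $v\in\mathcal U_M$. The stability constant is

$$
\beta_{N,M}\equiv\inf_{w\in\mathcal Z_N}\ \sup_{v\in\mathcal U_M}\frac{|(w,v)|}{\|w\|\,\|v\|}\in[0,1], \tag{1}
$$

where zero vectors are excluded from all such quotients. In the real case the modulus may be omitted, because $v$ may be replaced by $-v$.

### 2.2. Unlimited-observations statement

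If the whole state were observed, we would minimize $\|\eta\|$ over all decompositions $u^{\mathrm{true}}=z+\eta$ with $z\in\mathcal Z_N$. This is the problem that defines the orthogonal projection, so its solution is

$$
z_N^*=\Pi_{\mathcal Z_N}u^{\mathrm{true}},\qquad \eta_N^*=\Pi_{\mathcal Z_N^\perp}u^{\mathrm{true}}. \tag{2}
$$

### 2.3. Limited-observations statement

With finitely many observations, the decomposition can be tested only against $\mathcal U_M$. The PBDW saddle problem asks for $\eta_{N,M}^*\in\mathcal U_M$ and $z_{N,M}^*\in\mathcal Z_N$ such that

$$
\begin{aligned}
(\eta_{N,M}^*+z_{N,M}^*,v)&=(u^{\mathrm{true}},v) &&\forall v\in\mathcal U_M,\\
(\eta_{N,M}^*,w)&=0 &&\forall w\in\mathcal Z_N.
\end{aligned} \tag{3}
$$

The state estimate is $u_{N,M}^*\equiv z_{N,M}^*+\eta_{N,M}^*$. Remark 1 below verifies that, for $\beta_{N,M}>0$, this problem is uniquely solvable and equivalent to the minimization form of PBDW.

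### 2.4. A priori error analysis

*2.4.1. Field estimates.* We introduce the best-fit error

$$
\epsilon_{N,M}\equiv\inf_{q\in\mathcal U_M\cap\mathcal Z_N^\perp}\ \inf_{z\in\mathcal Z_N}\|u^{\mathrm{true}}-z-q\|. \tag{4}
$$

The following statement contains [1, Proposition 2], with the improved constant of [2] in the last bound.

**Proposition 1**

Every solution of (3) satisfies

$$
\|\eta_N^*-\eta_{N,M}^*\|\le\epsilon_{N,M}
$$

and, if $\beta_{N,M}>0$,

$$
\|z_N^*-z_{N,M}^*\|\le\|u^{\mathrm{true}}-u_{N,M}^*\|\le\frac{\epsilon_{N,M}}{\beta_{N,M}}.
$$

*Proof*

Fix $z\in\mathcal Z_N$ and $q\in\mathcal U_M\cap\mathcal Z_N^\perp$, and set $e\equiv u^{\mathrm{true}}-u_{N,M}^*$ and $p\equiv z_{N,M}^*-z\in\mathcal Z_N$. By (3), we have $e\in\mathcal U_M^\perp$ and $\eta_{N,M}^*-q\in\mathcal U_M\cap\mathcal Z_N^\perp$. The latter vector is therefore orthogonal to both $e$ and $p$, and the Pythagorean theorem gives

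$$
\|e+p\|\le\|e+p+(\eta_{N,M}^*-q)\|=\|u^{\mathrm{true}}-z-q\|. \tag{5}
$$

We next show that $\beta_{N,M}\|e\|\le\|e+p\|$. This is clear if $e=0$ or $p=0$, because $\beta_{N,M}\le1$. Otherwise, let $t\equiv\|e\|/\|p\|$. Since $tp\in\mathcal Z_N$ and $e\in\mathcal U_M^\perp$, definition (1) gives

$$
\beta_{N,M}\|e\|=\beta_{N,M}\|tp\|\le\sup_{v\in\mathcal U_M}\frac{|(tp+t^{-1}e,v)|}{\|v\|}\le\|tp+t^{-1}e\|=\|e+p\|. \tag{6}
$$

The last two norms agree because each has square $\|e\|^2+\|p\|^2+2\operatorname{Re}(e,p)$.

Finally, (2) and (3) give $\eta_N^*-\eta_{N,M}^*=\Pi_{\mathcal Z_N^\perp}(e+p)$ and $z_N^*-z_{N,M}^*=\Pi_{\mathcal Z_N}e$. Orthogonal projections do not increase norms, so all three bounds follow from (5) and (6) on taking the infimum over $z$ and $q$. □

The role of the rescaling is easy to see. With $t=1$, the two inequalities in (6) give the usual stability estimate $\beta_{N,M}\|p\|\le\|e+p\|$. This controls $p$, and passing from $p$ to $e$ by the triangle inequality produces the constant $1+1/\beta_{N,M}$. Our choice of $t$ gives the background vector the length of $e$, so the same estimate controls $e$ itself. One step of the proof and the additive $1$ disappear together.

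Line (6) also does the work assigned in [2, 3] to the identities between stability constants. It is valid for all $e\in\mathcal U_M^\perp$ and $p\in\mathcal Z_N$, and the choice $p=-\Pi_{\mathcal Z_N}e$ recovers the inequality $\beta_{N,M}\|e\|\le\|\Pi_{\mathcal Z_N^\perp}e\|$ used in [2].

**Remark 1**

Let $\beta_{N,M}>0$. For $u^{\mathrm{true}}=0$, Proposition 1 shows that (3) has only the zero solution. Since (3) is a square linear system, it is uniquely solvable for every $u^{\mathrm{true}}$.

Its solution is also the unique minimizer of $\|\eta\|$ among the pairs $(z,\eta)\in\mathcal Z_N\times\mathcal U$ with $u^{\mathrm{true}}-z-\eta\in\mathcal U_M^\perp$. Indeed, for any such pair, $(\eta-\eta_{N,M}^*)+(z-z_{N,M}^*)\in\mathcal U_M^\perp$. Testing against $\eta_{N,M}^*\in\mathcal U_M\cap\mathcal Z_N^\perp$ gives $(\eta-\eta_{N,M}^*,\eta_{N,M}^*)=0$, and hence

$$
\|\eta\|^2=\|\eta_{N,M}^*\|^2+\|\eta-\eta_{N,M}^*\|^2.
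$$

The minimum is thus attained exactly when $\eta=\eta_{N,M}^*$. In that case $z-z_{N,M}^*$ lies in $\mathcal Z_N\cap\mathcal U_M^\perp$, which is $\{0\}$ by (1).

*2.4.2. Refined component estimates.* The orthogonality of the two error components sharpens the first two bounds.

**Proposition 2**

If $\beta_{N,M}>0$, the solution of (3) satisfies

$$
\|\eta_N^*-\eta_{N,M}^*\|=\epsilon_{N,M},\qquad
\|z_N^*-z_{N,M}^*\|\le\frac{\sqrt{1-\beta_{N,M}^2}}{\beta_{N,M}}\,\epsilon_{N,M}.
$$

*Proof*

The choice $z=z_N^*$, $q=\eta_{N,M}^*$ in (4) gives $\epsilon_{N,M}\le\|\eta_N^*-\eta_{N,M}^*\|$, and Proposition 1 gives the reverse inequality. The background and update errors are orthogonal and sum to the state error. Hence, again by Proposition 1,

$$
\|z_N^*-z_{N,M}^*\|^2=\|u^{\mathrm{true}}-u_{N,M}^*\|^2-\epsilon_{N,M}^2\le\big(\beta_{N,M}^{-2}-1\big)\epsilon_{N,M}^2. \qquad\square
$$

Proposition 2 shows that any excess of the state error over the best-fit error comes from the background component. There is no excess when $\beta_{N,M}=1$.

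## 3. SYNTHETIC PROBLEM: THE LEAST-STABLE MODE

We now exhibit a truth for which the bounds are equalities, in agreement with the optimality established in [2]. We write $\beta\equiv\beta_{N,M}$ and assume $0<\beta<1$.

By (1), $\beta^2$ is the minimum of $\|\Pi_{\mathcal U_M}w\|^2=(\Pi_{\mathcal Z_N}\Pi_{\mathcal U_M}w,w)$ over unit vectors $w\in\mathcal Z_N$. It is therefore the smallest eigenvalue of the self-adjoint operator $\Pi_{\mathcal Z_N}\Pi_{\mathcal U_M}$ on $\mathcal Z_N$. Let $\zeta$ be an associated unit eigenvector, and take as the truth its unobserved part,

$$
u^{\mathrm{true}}\equiv\zeta-\Pi_{\mathcal U_M}\zeta.
$$

All observations vanish, so $z_{N,M}^*=\eta_{N,M}^*=0$. We have $\|u^{\mathrm{true}}\|^2=1-\beta^2$ and $z_N^*=(1-\beta^2)\zeta$. Proposition 2 then gives

$$
\epsilon_{N,M}^2=\|\eta_N^*\|^2=(1-\beta^2)-(1-\beta^2)^2=\beta^2(1-\beta^2)>0.
$$

Consequently,

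$$
\|u^{\mathrm{true}}-u_{N,M}^*\|=\frac{\epsilon_{N,M}}{\beta},\qquad
\|z_N^*-z_{N,M}^*\|=\frac{\sqrt{1-\beta^2}}{\beta}\,\epsilon_{N,M}.
$$

Thus, for any pair of spaces with $0<\beta<1$, neither the state constant in Proposition 1 nor the background constant in Proposition 2 can be reduced.

## 4. CONCLUSIONS AND PERSPECTIVES

For a linear background space, noise-free observations, and a positive stability constant, the three PBDW field estimates follow from the two lines (5) and (6). The first expresses the orthogonality built into the saddle problem. The second is the definition of the stability constant, applied after an exchange of lengths. The optimal state constant needs no further argument.

We have not treated noisy observations. In that case the error need not lie in $\mathcal U_M^\perp$, and the contribution of the noise must be estimated separately, as in [7]. The argument is also specific to Hilbert spaces, since both (5) and the last equality in (6) rely on the inner product.
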